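# Cramér–Rao Bounds for Far-Field Direction-of-Arrival Estimation: A Classification of the Uninformative Smooth Source Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prior knowledge of the sources does not always lower the Cramér–Rao bound (CRB) for direction-of-arrival (DOA) estimation. The rank of the source matrix has no effect on it, whereas multipath coherence does. Such facts have been established one prior at a time. This paper determines all smooth priors that leave the CRB unchanged, for $N$ identical far-field sensors in arbitrary positions, $2\le K<N$ sources and white Gaussian noise. If the array is not centro-symmetric, a prior leaves the deterministic CRB unchanged at all of its points exactly when it locally constrains only the Gram matrix of the noiseless output. It leaves the stochastic CRB unchanged exactly when it locally constrains only the eigenvalues of the covariance. Centro-symmetric arrays admit a larger class, which we also determine. Among priors that do not involve the directions, the uninformative ones are locally the row-space constraints in the deterministic model and the rank constraints in the stochastic model, unless the array is symmetric about its phase reference. For connected analytic deterministic priors with unknown path gains, and under a rank condition on the array, every other prior lowers the CRB of each individual DOA almost everywhere. Its gain for a suitable combination of DOAs is unbounded. The classification rests on computing the holonomy algebra of the signal subspace, and it extends to spherical direction domains and to regular families of non-Gaussian sources.

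## I. Introduction

The CRB is the usual yardstick for DOA estimation, both when the source signals are unknown constants and when they are Gaussian [1], [2]. Many estimators assume something more about the sources, such as known waveforms [3], constant modulus [4] or uncorrelatedness [5]. The corresponding CRB is then derived to decide whether the assumption is worth using.

Sometimes it is not. Stoica, Ottersten, Viberg and Moses showed that the rank of the source covariance does not affect the stochastic CRB [6]. Steinwandt *et al.* showed that real-valued sources bring no gain when a centro-symmetric array is referenced to its centroid [7]. Recently, Zheng and Yang gave a tangent-space test for equality of the constrained and unconstrained deterministic bounds [8]. They used it to prove that rank brings no gain and that coherence groups generically do. They left open the behavior of individual frequencies, and the componentwise analysis of multidimensional arrays other than the uniform planar array (UPA).

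The test in [8] examines a given prior at a given point. It does not say which priors pass it, so it does not reveal whether rank is an isolated exception or one of many. We answer this question by treating the test as a system of differential equations for the unknown prior and finding all of its solutions. Table I compares the outcome with earlier work.

**Table I. Comparison with related works.**

| Work | Sources | Priors | Result |
|---|---|---|---|
| [6] | Gaussian | Rank | No gain |
| [7] | Deterministic | Strict noncircularity | No gain in special cases |
| [8] | Deterministic | Rank; coherence groups | No gain; generic gain |
| This paper | Deterministic, Gaussian, regular non-Gaussian | All smooth priors | Necessary and sufficient condition for no gain |

For far-field arrays of identical sensors with $2\le K<N$, the contributions are as follows.

- We classify all uninformative smooth priors, including those that couple sources and directions. The answer depends on the array only through its centro-symmetry (Theorem 1).
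- We prove converses to the rank theorems of [6] and [8]. Unless the array is symmetric about its phase reference, the only uninformative direction-free priors are, locally, rank constraints for Gaussian sources and row-space constraints for deterministic sources (Theorem 2).
- For connected analytic priors with unknown path gains, and under a rank condition on the array, we prove that either no DOA gains or every DOA gains almost everywhere (Theorem 3). This answers both questions of [8] in almost-everywhere form under that condition.
- We extend the classification to spherical direction domains and to regular finite-dimensional families of source distributions (Theorems 4 and 5).

Several ideas are borrowed. Parameter orthogonality, and the fact that it may fail to be integrable, are discussed by Cox and Reid [9]. The transport of a moving subspace used below is that of Kato [10] and Wilczek and Zee [11]. Generating holonomy from curvature goes back to Ambrose and Singer [12]. The real structure of centro-symmetric arrays is classical [13]. To our knowledge, the computation of this holonomy for sensor arrays and the resulting classification are new.

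Section II sets up the models. Section III states and proves the main results, Section IV extends them, and Section V applies them to familiar priors.

*Notation.* The superscripts $T$, $H$ and $\dagger$ denote transpose, conjugate transpose and pseudoinverse. The vectors $e_j$ are the coordinate vectors, $E_{jl}=e_je_l^T$, and $\mathbf 1$ is the all-one vector. Matrix norms and inner products are those of Frobenius. A subscript $v$, $\alpha$ or $\beta$ on $A$, $\Pi$ or $Q$ denotes a derivative. All Lie algebras are real, and submanifolds are embedded and without boundary.

## II. Signal Model and Preparations

### A. Signal Model

The sensors are at distinct positions $r_1,\dots,r_N\in\mathbb R^m$, scaled to absorb $2\pi$. The steering vector and the $L$ snapshots are

$$a(t)=[e^{ir_1^Tt},\dots,e^{ir_N^Tt}]^T,\qquad Y=A(f)S+E,\qquad A(f)=[a(f_1),\dots,a(f_K)].\tag{1}$$

Each $f_k$ lies in a nonempty connected open set $\mathcal D\subseteq\mathbb R^m$, and $2\le K<N$ throughout. The entries of $E$ are independent $\mathcal{CN}(0,\sigma)$, with $\sigma$ either known or a free unknown.

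The entries of $a$ are linearly independent on every open set. Hence $\mathcal F=\{f\in\mathcal D^K:\operatorname{rank}A(f)=K\}$ is open and its complement has measure zero. On $\mathcal F$ we write

$$G=A^HA,\qquad \Pi=AA^\dagger,\qquad \Pi^\perp=I-\Pi,\qquad \omega(v)=A^\dagger A_v\quad(v\in\mathbb R^{mK}).$$

The array is *centro-symmetric* if it is invariant under reflection through its centroid. In that case $\Gamma$ denotes the permutation matrix of the reflection.

### B. Priors and Congruent Scenarios

In the *deterministic model* the source parameter is $s=S$, and the state is $x=X=AS$. In the *stochastic model* the columns of $S$ are independent $\mathcal{CN}(0,\Sigma)$, the source parameter is $s=\Sigma\succeq0$, and the state is $x=W=A\Sigma A^H$. To treat both models together, we write

$$Z\cdot X=ZX,\qquad Z\cdot W=ZW+WZ^H,$$

and likewise for $Z\cdot s$.

A *scenario* is a pair $(f,x)$ with $f\in\mathcal F$. A *prior* is a smooth submanifold $\mathcal M$ of scenarios. It is *direction-free* if it has the form $\{f\in\mathcal F,\ s\in\mathcal S\}$ for a smooth submanifold $\mathcal S$.

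Let $\mathcal G=U(N)$ if the array is not centro-symmetric. Otherwise let $\mathcal G$ consist of the unitary matrices that commute with the conjugation $z\mapsto\Gamma\bar z$, a copy of $O(N)$. Two scenarios are *congruent* if $X'=UX$, respectively $W'=UWU^H$, for some $U\in\mathcal G$. Their directions may differ.

Let $A_0$ be the steering matrix referenced to the centroid, and put $Q=A_0(A_0^HA_0)^{-1/2}$. This is an orthonormal basis of $\operatorname{col}A$. In the centro-symmetric case its columns are fixed by the conjugation. Let $\mathcal K=O(K)$ in that case and $\mathcal K=U(K)$ otherwise, with Lie algebra $\mathfrak k$. Then $Q^HQ_v\in\mathfrak k$.

We use the coordinates $\hat x=Q^HX$ or $\hat x=Q^HWQ$. An isometry between subspaces extends to the whole space, over $\mathbb R$ or over $\mathbb C$. Hence the congruence class of $(f,\hat x)$ is

$$\mathcal F\times(\text{the }\mathcal K\text{-orbit of }\hat x).\tag{2}$$

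### C. Prior Art: CRB Derivation

The Fisher information of a tangent vector $(v,\dot x)$ is $\frac2\sigma\|\dot X\|^2$ in the deterministic model. In the stochastic model it is $L\operatorname{tr}(C^{-1}\dot CC^{-1}\dot C)$ with $C=W+\sigma I$, minimized over $\dot\sigma$ if $\sigma$ is unknown [1], [2].

Let $J_{\mathcal M}(v)$ be the minimum of this information over all $(v,\dot x)$ tangent to $\mathcal M$, or $+\infty$ if there is no such vector. Let $J(v)$ be the unconstrained minimum. As usual, $\dot\Sigma$ then ranges over all Hermitian matrices, even when $\Sigma$ is singular.

If $J\succ0$, the CRB is $\Theta=J^{-1}$. The constrained CRB [14] is given by $c^T\Theta_{\mathcal M}c=\max_v\{2c^Tv-J_{\mathcal M}(v)\}$.

We call $\mathcal M$ *uninformative* if $J_{\mathcal M}=J$ at every point of $\mathcal M$. Where $J\succ0$, this says that $\Theta_{\mathcal M}=\Theta$.

The *horizontal lift* of $v$ is the tangent vector over $v$ defined by any of the equivalent equations

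$$\dot x=\Pi_v\cdot x,\qquad \dot s=-\omega(v)\cdot s,\qquad \dot{\hat x}=-(Q^HQ_v)\cdot\hat x.\tag{3}$$

The following is the test of [8, Prop. 1], restated to cover both models and single components.

**Proposition 1.** *We have $J_{\mathcal M}(v)\ge J(v)$, with equality if and only if the horizontal lift of $v$ is tangent to $\mathcal M$. If $J\succ0$, then $c^T\Theta_{\mathcal M}c=c^T\Theta c$ if and only if the horizontal lift of $\Theta c$ is tangent to $\mathcal M$. In the deterministic model, $J(v)=\frac2\sigma\|\Pi^\perp A_vS\|^2$.*

*Proof.* See Appendix A.

## III. Classification of the Uninformative Priors

### A. Main Results

**Theorem 1 (General Priors).** *For every array (1), every $2\le K<N$ and either model, a prior is uninformative if and only if it contains, with each of its points, a neighborhood of that point in its congruence class.*

A closed prior is therefore uninformative exactly when it is a union of connected components of congruence classes. These classes have simple descriptions.

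- Without centro-symmetry, they are the level sets of $X^HX$ in the deterministic model and of the eigenvalues of $W$ in the stochastic model.
- With centro-symmetry, the deterministic classes are the level sets of the pair $(X^HX,\ X^T\Gamma X)$. The stochastic classes are given by similarity of $W$ under $\mathcal G$.

For example, suppose that the array is not centro-symmetric and $\operatorname{rank}X=\varrho$. An uninformative prior must leave at least $\varrho(2K-\varrho)$ real source parameters free, since this is the dimension of the orbit in (2). Fixing $X^HX$ attains this number for every $L$.

For the next result, put $\mathbb F=\mathbb R$ if $\{r_n\}=\{-r_n\}$, and $\mathbb F=\mathbb C$ otherwise. We call $\mathcal S$ *mixing-invariant* if it contains, with each point, a neighborhood of that point in its orbit under $S\mapsto TS$, respectively $\Sigma\mapsto T\Sigma T^H$, for $T\in GL_K(\mathbb F)$.

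**Theorem 2 (Direction-Free Priors).** *In the setting of Theorem 1, a direction-free prior $\mathcal S$ is uninformative if and only if it is mixing-invariant. Otherwise there is a nonempty open set of $s\in\mathcal S$ at each of which $J_{\mathcal S}\ne J$ for almost every $f$.*

For $\mathbb F=\mathbb C$, an orbit consists of all $S$ with a given row space, or all $\Sigma\succeq0$ with a given rank. Thus, locally, *rank is the only useless knowledge about a source covariance*. The case $\mathbb F=\mathbb R$ explains the exception found in [7].

The componentwise result needs the following condition.

**(R)** $N>(m+1)(K-1)$, and for some $t_1,\dots,t_{K-1}$ the $(m+1)(K-1)$ vectors $a(t_j)$, $\partial_\nu a(t_j)$, $1\le\nu\le m$, are linearly independent.

**Theorem 3 (All or Nothing).** *Consider the deterministic model and assume (R). Let $\mathcal S$ be a connected real-analytic submanifold of source matrices without zero rows. Suppose that the path gains are unknown, that is, $\Lambda\mathcal S=\mathcal S$ for all invertible complex diagonal $\Lambda$. Then either $\mathcal S$ is locally a row-space constraint and is uninformative, or both of the following hold.*

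1. *For each $k$ and each nonzero $c\in\mathbb R^m$, at almost every $(f,S)\in\mathcal F\times\mathcal S$ we have $J\succ0$, and the prior strictly lowers the CRB of $c^Tf_k$.*
2. *For almost every $S\in\mathcal S$ there are $\gamma>0$ and configurations with two directions at distance $\delta\to0$ along which $\max_{w\ne0} w^T\Theta w/w^T\Theta_{\mathcal S}w\ge\gamma\delta^{-2}$.*

**Remark 1.** Condition (R) holds for every linear array with $N\ge2K-1$. Indeed, modulo a subspace of codimension at least two, $a(t)$ cannot stay on a line. So $a(t)$ and $a'(t)$ are independent modulo that subspace for some $t$, and induction applies.

It also holds for an $N_1\times N_2$ UPA with $K\le\min\{N_1,N_2\}$. At $K-1$ nodes $(z_{j1},z_{j2})$ with distinct coordinates, the polynomials $\prod_{l\ne j}(z_1-z_{l1})(z_2-z_{l2})$, multiplied by $1$, $z_1$ and $z_2$, solve the Hermite interpolation problem.

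### B. Proof of Theorem 1

By (2) and (3), horizontal lifts are tangent to the congruence classes. Sufficiency follows from Proposition 1.

For necessity, let $\alpha,\beta$ index the coordinates of $f$. On the space of scenarios, consider the vector fields

$$H_\alpha=(e_\alpha,\Pi_\alpha\cdot x),\qquad V_Z=(0,Z\cdot x),$$

where $Z(f)=\Pi Z\Pi$ is smooth. Using $\Pi\,\Pi_\alpha\Pi=0$, we find

$$[H_\alpha,H_\beta]=-V_{\Omega_{\alpha\beta}},\qquad [H_\alpha,V_Z]=V_{\nabla_\alpha Z},\qquad [V_Z,V_{Z'}]=-V_{[Z,Z']}.\tag{4}$$

Here $\Omega_{\alpha\beta}=\Pi[\Pi_\alpha,\Pi_\beta]\Pi$ is the curvature, and $\nabla_\alpha Z=\Pi(\partial_\alpha Z)\Pi$.

Let $\mathcal H$ be the smallest family that contains the $\Omega_{\alpha\beta}$ and is closed under commutators, the $\nabla_\alpha$, and linear combinations with smooth real coefficients. Its values at $f$ form the *holonomy algebra* $\mathfrak h(f)$. In the basis $Q$ all these operations stay in $\mathfrak k$, so $\mathfrak h(f)\subseteq Q\mathfrak kQ^H$. The key step is the reverse inclusion.

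**Proposition 2.** *We have $\mathfrak h(f)=Q\mathfrak kQ^H$ for a dense set of $f\in\mathcal F$.*

Assume this, and let $\mathcal M$ be uninformative. All $H_\alpha$ are tangent to $\mathcal M$, so the projection $\mathcal M\to\mathcal F$ is open. By (4), $V_Z$ is tangent to $\mathcal M$ for all $Z\in\mathcal H$.

Hence, in the coordinates $(f,\hat x)$, the fields $(0,z\cdot\hat x)$ with $z\in\mathfrak k$ are tangent on a dense subset of $\mathcal M$. By continuity they are tangent everywhere. By (3), so are the fields $(e_\alpha,0)$. The local flows of these fields preserve $\mathcal M$ and sweep out a neighborhood in the class (2). This proves the theorem.

It remains to prove Proposition 2. Fix $d\in\mathbb R^m$, and let $\Omega^{jl}$ be the curvature for displacements of $f_j$ and $f_l$ along $d$. Write $b_j=\partial_da(f_j)$, and let $y_j^H$ be row $j$ of $A^\dagger$. Since $\Pi_v=\Pi^\perp A_vA^\dagger+(\Pi^\perp A_vA^\dagger)^H$,

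$$\Omega^{jl}=h_{jl}\,y_jy_l^H-\bar h_{jl}\,y_ly_j^H,\qquad h_{jl}=b_j^H\Pi^\perp b_l.\tag{5}$$

If $h_{jl}\ne0$, this matrix has rank two. Its nonzero eigenvalues are $i\lambda$ and $-i\mu$ with $\lambda,\mu>0$. We need two lemmas.

**Lemma 1.** *Let $f_l=f_k+\delta d$, with the other directions fixed. Suppose that $b_k$ and the $a(f_j)$, $j\ne l$, are linearly independent, and let $\Pi_0$ project onto their span. Put $\xi=\frac12\Pi_0^\perp\partial_d^2a(f_k)$. There is a vector $y_0$ with $y_0^Hb_k=1$ such that, as $\delta\to0$,*

$$\Pi\to\Pi_0,\qquad \delta A^\dagger\to(e_l-e_k)y_0^H,\qquad \delta^{-1}\Pi^\perp b_k\to-\xi,\qquad \delta^{-1}\Pi^\perp b_l\to\xi.$$

*Proof.* See Appendix B.

**Lemma 2.** *There is a direction $d$ with the following properties.*

1. *The function $h_{12}$ is not identically zero.*
2. *If the array is not centro-symmetric, then $\operatorname{tr}\Omega^{12}$ is not identically zero.*
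3. *If in addition $K=2$, then $(\operatorname{tr}\Omega^{12})^2/\operatorname{tr}[(\Omega^{12})^2]$ is not constant on any open set.*

*Proof.* See Appendix C.

By analyticity and permutation symmetry, the first two properties give nonvanishing for all pairs $j\ne l$ on a dense open set. We work on this set and distinguish three cases.

*Centro-symmetric arrays.* Move the phase reference to the centroid, which does not change $\Pi$. Then the $y_j$ are fixed by the conjugation and the $h_{jl}$ are real. The matrices (5) therefore span $Q\,\mathfrak{so}(K)\,Q^H$.

*Other arrays, $K\ge3$.* Fix three indices, and let $V$ be the span of the corresponding vectors $y_j$. The three curvatures (5) generate a subalgebra $\mathfrak a$ of $\mathfrak u(V)\cong\mathfrak u(3)$.

An eigenvector of $\Omega^{jl}$ in $V$ is of one of two kinds. Either it is orthogonal to the plane $\operatorname{span}\{y_j,y_l\}$, or it lies in that plane and is proportional to neither $y_j$ nor $y_l$. An eigenvector of the second kind lies in neither of the other two planes. So a common eigenvector of the three curvatures would be orthogonal to at least two of the planes, and hence to $V$. There is no such vector, and $\mathfrak a$ acts irreducibly.

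The center of $\mathfrak a$ is therefore scalar. Its derived algebra is an irreducible semisimple subalgebra of $\mathfrak{su}(3)$, so it is $\mathfrak{su}(3)$ or a conjugate of $\mathfrak{so}(3)$. In the latter case the three eigenvalues of every element of $\mathfrak a$ would be equally spaced. This fails for $-i\mu,0,i\lambda$, because a nonzero trace means $\lambda\ne\mu$.

Thus $\mathfrak a$ contains $\mathfrak{su}(V)$ and an element of nonzero trace, and $\mathfrak a=\mathfrak u(V)$. As the three indices vary, these algebras span $Q\,\mathfrak u(K)\,Q^H$.

*Other arrays, $K=2$.* A nonabelian subalgebra of $\mathfrak u(2)$ contains $\mathfrak{su}(2)$. Since $\operatorname{tr}\Omega^{12}\ne0$, it suffices to show that $\mathfrak h(f)$ cannot be abelian throughout an open set. Suppose that it is.

Write $\Omega^{12}=i\lambda P_+-i\mu P_-$ with spectral projectors $P_++P_-=\Pi$. In this splitting $\nabla_\alpha P_+$ is off-diagonal, and the off-diagonal part of $\nabla_\alpha\Omega^{12}$ is $i(\lambda+\mu)\nabla_\alpha P_+$. Since $\nabla_\alpha\Omega^{12}$ commutes with $\Omega^{12}$, we get $\nabla_\alpha P_+=0$.

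Consequently $a(f_1)^HP_+a(f_1)$ does not depend on $f_2$, and $a(f_2)^HP_+a(f_2)$ does not depend on $f_1$. By (5), $a(f_j)^H\Omega^{12}a(f_j)=0$, so both quantities equal $N\mu/(\lambda+\mu)$. Hence $\lambda/\mu$ is locally constant, which contradicts Lemma 2(3). This proves Proposition 2. ∎

### C. Proof of Theorem 2

The set

$$\mathfrak g=\{Z\in\mathbb C^{K\times K}:Z\cdot s\in T_s\mathcal S\text{ for all }s\in\mathcal S\}\tag{6}$$

is a Lie algebra, because brackets of tangent fields are tangent. Mixing invariance is equivalent to $\mathfrak{gl}_K(\mathbb F)\subseteq\mathfrak g$. By Proposition 1, $\mathcal S$ is uninformative exactly when $\mathfrak g$ contains the Lie algebra $\mathfrak g_0$ generated by all $\omega(v)$ at all $f$. We show that

$$\mathfrak g_0=\mathfrak{gl}_K(\mathbb F).\tag{7}$$

Note that $\mathfrak g_0$ is invariant under relabeling the sources. Take $d$ from Lemma 2.

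*Step 1.* Apply Lemma 1 with $v$ equal to $d$ in block $k$ and zero elsewhere. Then $\delta\,\omega(v)\to E_{lk}-E_{kk}$. Hence $\mathfrak g_0$ contains every real matrix with zero column sums.

*Step 2.* Let $\alpha$ and $\beta$ now denote the displacements of $f_1$ and $f_2$ along $d$. Differentiating $A^\dagger$ gives

$$\partial_\alpha\omega(\beta)+\omega(\alpha)\omega(\beta)=h_{12}\,G^{-1}E_{12}.\tag{8}$$

If $\mathbf 1^T\omega$ vanished identically, then (8) and Lemma 2(1) would give $\mathbf 1^TG^{-1}e_1\equiv0$. By symmetry $\mathbf 1^TG^{-1}\equiv0$, which is impossible. So $\mathfrak g_0$ contains a matrix $pe_1^T$ with $\zeta=\mathbf 1^Tp\ne0$.

*Step 3.* By Step 1, $\mathfrak g_0$ contains

$$[\,pe_1^T,\ I-e_2\mathbf 1^T\,]=\zeta E_{21},\qquad [\,\zeta E_{21},\ E_{12}-E_{22}\,]=\zeta(E_{22}-E_{11}+E_{21}).$$

By relabeling, it contains $\zeta\,\mathfrak{sl}_K(\mathbb R)$. Taking brackets, it also contains $\zeta^2\mathfrak{sl}_K(\mathbb R)$. Either $\zeta$ is real, or $\zeta$ and $\zeta^2$ span $\mathbb C$ over $\mathbb R$. In both cases $\mathfrak{sl}_K(\mathbb R)\subseteq\mathfrak g_0$. Adding $E_{21}-E_{11}$ gives $\mathfrak{gl}_K(\mathbb R)\subseteq\mathfrak g_0$.

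*Step 4.* If $\{r_n\}=\{-r_n\}$, then $\omega$ is real and (7) follows. Otherwise we claim that $\operatorname{Im}\operatorname{tr}\omega\not\equiv0$.

For an array symmetric about $r_c\ne0$, we have $\operatorname{Im}\operatorname{tr}\omega(v)=\sum_jr_c^Tv_j$. For an array without centro-symmetry, (8) gives

$$\partial_\alpha\operatorname{tr}\omega(\beta)-\partial_\beta\operatorname{tr}\omega(\alpha)=\operatorname{tr}\Omega^{12},$$

which is imaginary and not identically zero. This proves the claim.

The set $\{Z\text{ real}:iZ\in\mathfrak g_0\}$ is an ideal of $\mathfrak{gl}_K(\mathbb R)$. By the claim, it contains a matrix with a single nonzero column and nonzero trace. The only proper ideals are $0$, $\mathbb RI$ and $\mathfrak{sl}_K(\mathbb R)$, so this ideal is everything. This proves (7).

Finally, if $\mathcal S$ is not mixing-invariant, then $\omega(v)\cdot s\notin T_s\mathcal S$ for some $f$, $v$ and $s$. This persists for nearby $s$. Since $(\det G)\,\omega(v)$ is analytic in $f$, it then holds for almost every $f$. ∎

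### D. Proof of Theorem 3

Here $\mathfrak g$ in (6) contains all complex diagonal matrices. If $\mathfrak g=\mathfrak{gl}_K(\mathbb C)$, the first alternative holds. Assume that $\mathfrak g\ne\mathfrak{gl}_K(\mathbb C)$. Let $s_j^T$ denote the rows of $S$, and fix $k$, $c$ and $l\ne k$.

*Step 1: a nondegenerate collision.* By (R), the vectors $a(f_j),\partial_\nu a(f_j)$, $j\ne l$, are generically independent and span a proper subspace $V$. We claim that generically $\partial_d^2a(f_k)\notin V$.

Otherwise, by symmetry and polarization, all second derivatives at all $K-1$ points lie in $V$. Then $V$ is locally constant. It contains $a(t)$ for $t$ in an open set, so it equals $\mathbb C^N$, a contradiction.

Fix such $f_j$ and $d$, with $c^Td=1$, and let $f_l=f_k+\delta d$. Use the coordinates

$$v_k=\tau_kd+\delta\eta_k,\qquad v_l=\tau_ld+\delta\eta_l,\qquad v_j=\delta\eta_j\ \ (j\ne k,l),$$

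with $\eta_k,\eta_l\perp d$. By Lemma 1,

$$\delta^{-1}\Pi^\perp A_vS\ \to\ \mathcal L(\tau,\eta)=\xi(\tau_ls_l-\tau_ks_k)^T+\Pi_0^\perp\sum_j\partial_{\eta_j}a(f_j)\,s_j^T,\tag{9}$$

where $f_l=f_k$ on the right.

Suppose that $s_k$ and $s_l$ are linearly independent over $\mathbb R$. This holds for almost every $S\in\mathcal S$, by analyticity and the freedom in the phases. Then the independence just arranged shows that $\mathcal L$ is injective. So $J\succ0$ for small $\delta\ne0$, and hence almost everywhere on $\mathcal F\times\mathcal S$.

*Step 2: separating the rows.* Let $w=J^{-1}(e_k\otimes c)$. Suppose that assertion 1 fails on a set of positive measure. By Proposition 1, $\omega(w)S\in T_S\mathcal S$ on that set. After clearing denominators this is an analytic identity on the connected manifold $\mathcal D^K\times\mathcal S$, so it holds wherever $J\succ0$.

Replace $S$ by $\Lambda S$, with $\Lambda=\operatorname{diag}(\lambda_j)\succ0$. The formula for $J$ shows that $w_j$ becomes $w_j/(\lambda_j\lambda_k)$, so $\omega(w)S$ is only divided by $\lambda_k$. The tangent space becomes $\Lambda T_S\mathcal S$. Hence $\Lambda^{-1}\omega(w)S\in T_S\mathcal S$ for all such $\Lambda$, and therefore

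$$E_{jj}\,\omega(w)S\in T_S\mathcal S\quad\text{for every }j.\tag{10}$$

*Step 3: the limit.* A positive multiple $v$ of $w$ minimizes $J(v)$ subject to $c^Tv_k=1$. Since $\mathcal L$ is injective, the coordinates of $v$ converge to the minimizer of $\|\mathcal L\|$ subject to $\tau_k=1$. Denote its $\tau_l$-coordinate by $\tau(S)$. By Lemma 1,

$$\delta\,\omega(v)\to(e_l-e_k)\big(e_k+\tau(S)e_l\big)^T.$$

Apply (10) to rows $l$ and $k$, and remove the diagonal terms. We obtain

$$E_{lk}S\in T_S\mathcal S,\qquad \tau(S)E_{kl}S\in T_S\mathcal S.\tag{11}$$

By density, $E_{lk}\in\mathfrak g$. Hence $S_t=S+tE_{lk}S$ lies in $\mathcal S$ for small real $t$.

*Step 4: $\tau(S_t)$ is not identically zero.* The least-squares problem in Step 3 is nonsingular at $S_t$ for every real $t$, and $\tau(S_t)$ is a rational function of $t$. Let $\rho$ be the optimal value of $\mathcal L$. The normal equations give

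$$\operatorname{Re}\langle\rho,\xi(s_l+ts_k)^T\rangle=0,\qquad \operatorname{Re}\langle\rho,-\xi s_k^T\rangle=\|\rho\|^2.$$

Thus $\|\rho\|\le\|\xi\|\|s_l\|/t$ for $t>0$. If $\tau(S_t)=0$, however, (9) gives $\|\rho\|\ge\|s_k\|\operatorname{dist}(\xi,V)$. This lower bound is positive and independent of $t$. So $\tau(S_t)\ne0$ for large $t$, and hence for all but finitely many $t$.

Now (11) and continuity give $E_{kl}\in\mathfrak g$. The matrices $E_{lk}$ and $E_{kl}$, $l\ne k$, together with the complex diagonal matrices, generate $\mathfrak{gl}_K(\mathbb C)$. This contradiction proves assertion 1.

*Step 5: unbounded gain.* Some $E_{lk}$ with $l\ne k$ lies outside $\mathfrak g$. By analyticity, $E_{lk}S\notin T_S\mathcal S$ for almost every $S$. Use the collision of Step 1 for this pair, with $v$ equal to $d$ in block $k$ and zero elsewhere. Then $J(v)=O(\delta^2)$, whereas

$$J_{\mathcal S}(v)=\frac2\sigma\min_{D\in T_S\mathcal S}\|b_ks_k^T+AD\|^2.$$

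Suppose that this minimum tends to zero along a sequence $\delta\to0$. Expand $AD$ in the vectors $\delta^{-1}(a(f_l)-a(f_k))$ and $a(f_j)$, $j\ne l$, whose limits are independent. The rows of the minimizers must satisfy

$$\delta D_{l,:}\to-s_k^T,\qquad D_{k,:}+D_{l,:}\to0,\qquad D_{j,:}\to0\ \ (j\ne k,l).$$

Hence $\delta D\to(E_{kk}-E_{lk})S$, which forces $E_{lk}S\in T_S\mathcal S$, a contradiction.

Thus $J_{\mathcal S}(v)/J(v)\ge\gamma\delta^{-2}$ for some $\gamma>0$. The maximum in assertion 2 is the largest eigenvalue of $J^{-1}J_{\mathcal S}$, so it is at least this ratio. ∎

## IV. Extensions

### A. Spherical Direction Domains

For a planar array that estimates azimuth only, or for a volumetric array, the directions range over a circle or a sphere.

**Theorem 4.** *Theorems 1 and 2 remain true when $\mathcal D$ is a nonempty connected open subset of the unit sphere in $\mathbb R^m$, $m\ge2$.*

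**Lemma 3.** *Suppose that a finite sum $\sum_\rho c_\rho(f)e^{i\rho^Tf}$, with distinct real $\rho$ and polynomial $c_\rho$, vanishes on an open subset of a product of such spheres. Then every $c_\rho$ vanishes on that product.*

*Proof.* See Appendix D.

*Proof of Theorem 4.* By Lemma 3, the entries of $a$ remain linearly independent on open sets. Take $d$ from Lemma 2. Choose a skew-symmetric $B$ and a unit vector $t_0$ with $Bt_0=d$. Displace each $f_j$ along the tangent field $Bf_j$ instead of along $d$.

Consider the three identities that Lemma 2 excludes. After clearing $\det G$, each has the form $\sum_\rho c_\rho(d_1,d_2)e^{i\rho^Tf}=0$, where $c_\rho$ is a polynomial in the displacements $d_1,d_2$ of $f_1,f_2$. If one held on the spheres with $d_j=Bf_j$, Lemma 3 would give $c_\rho(d,d)=0$ for all $\rho$. It would then hold on $\mathbb R^{mK}$, which is false.

So Lemma 2 holds on the sphere. Lemma 1 holds along the curve $f_l=e^{\delta B}f_k$. The remaining arguments apply unchanged in local coordinates. ∎

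### B. General Source Distributions

Let $\sigma$ be known. A *regular random source model* is a finite-dimensional manifold $\mathcal M$ with a smooth map $p\mapsto f(p)\in\mathcal F$ and a law $\mu_p$ for $\hat X=Q^HAS$, independent of the noise. We require that:

- each $\mu_p$ has finite second moments;
- $\mu_p(\psi)=\int\psi\,d\mu_p$ is smooth in $p$ for every Schwartz function $\psi$;
- no nonzero tangent vector has both $\dot f=0$ and $\dot\mu=0$.

The snapshots may be dependent, and the laws may be discrete.

Let $\phi$ be the noise density and $q(Y)=\mu_p(\phi(Y-Q\,\cdot))$ the data density. For a tangent vector with $\dot f=v$, define the tempered distribution

$$\nu(\psi)=\dot\mu(\psi)+\mu_p\big(d\psi[Q^HQ_v\hat X]\big).$$

Splitting $Q_v=QQ^HQ_v+\Pi^\perp Q_v$ gives the score

$$\frac{\dot q}{q}=\frac{\nu(\phi(Y-Q\,\cdot))}{q}+\frac2\sigma\operatorname{Re}\big\langle\Pi^\perp Y,\ A_v\,\mathbb E[S\mid Y]\big\rangle.\tag{12}$$

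Splittings of this kind are familiar from errors-in-variables models [15]. The first term and $\mathbb E[S\mid Y]$ depend only on $Q^HY$, while $\Pi^\perp Y$ is independent centered noise. The Fisher information is therefore at least

$$J(v)=\frac2\sigma\,\mathbb E\big\|\Pi^\perp A_v\,\mathbb E[S\mid Y]\big\|^2.$$

Equality holds exactly when $\nu=0$, since Gaussian convolution is injective. Thus $J$ is the information that remains when the source law is unrestricted. For point masses and Gaussian laws it is the $J$ of Section II.

We call the model *uninformative* if, at every $p$ and for every $v$, some tangent vector over $v$ attains $J(v)$.

**Theorem 5.** *A regular random source model is uninformative if and only if through each $p$ there passes a smooth family in $\mathcal M$, indexed by $(f',u)\in\mathcal F\times\mathcal K$ near $(f(p),I)$, with directions $f'$ and with the law of $u\hat X$ under $\mu_p$. If the directions are free and the family of laws of $S$ does not depend on them, this holds if and only if that family is closed, in the same local sense, under $S\mapsto TS$ for $T\in GL_K(\mathbb F)$.*

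*Proof.* Sufficiency in the first statement follows by differentiating the family along (3).

For necessity, take smooth compactly supported functions $\psi(f,\hat X)$ and put $\Psi(p)=\mu_p(\psi(f(p),\cdot))$. Say that a tangent vector *realizes* a vector field $V$ if it maps each $\Psi$ to $\mu_p(V\psi)$. The condition $\nu=0$ with $v=e_\alpha$ says precisely that $H_\alpha$ is realized.

By regularity, finitely many of the functions $\Psi$ immerse a neighborhood of $p$. So realizing vectors are unique, and they form a smooth field if they exist everywhere. Moreover, the set of points at which a given $V$ is realized is closed.

Brackets of realizing fields realize the brackets. As in Section III-B, Proposition 2 then shows that all fields $(e_\alpha,0)$ and $(0,z\hat X)$, $z\in\mathfrak k$, are realized everywhere.

Let $p(t)$ be an integral curve of the field that realizes $V$, and let $\Phi_t$ be the flow of $V$. Then $\mu_{p(t)}(\psi\circ\Phi_{-t})$ has zero derivative, so the scenario law is transported by $\Phi_t$. Composing these flows gives the required family.

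For the second statement, the matrices $Z$ for which $S\mapsto ZS$ is realized everywhere form a Lie algebra. The model is uninformative exactly when this algebra contains every $\omega(v)$. Now apply (7) and the same flow argument. ∎

## V. Analytical Validation

The role of centro-symmetry can be checked by hand. Appendix C shows that, for a linear array, the curvature is traceless only if $\operatorname{tr}(R\Pi)$ is constant, where $R=\operatorname{diag}(r_n)$. For two sources at distance $\delta$,

$$\operatorname{tr}(R\Pi)=\frac{\sum_{n<n'}(r_n+r_{n'})\,[1-\cos((r_{n'}-r_n)\delta)]}{\sum_{n<n'}[1-\cos((r_{n'}-r_n)\delta)]}.$$

For the positions $\{0,1,2\}$ this equals $2$ for all $\delta$. For $\{0,1,3\}$ it tends to $22/7$ as $\delta\to0$ and equals $2$ at $\delta=\pi$.

Table II applies the theorems to familiar priors. In each of the last four rows, the prior is invariant under path gains but not under adding a multiple of one source to another. Those rows assume (R) and nonzero source rows.

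**Table II. Effect of familiar priors on the DOA bound.**

| Prior | Effect | Theorem |
|---|---|---|
| Rank of $S$ or $\Sigma$ | None | 2 |
| Rows of $S$ in a known common subspace | None | 2 |
| Known $X^HX$, or known eigenvalues of $W$ | None | 1 |
| Known $X^HX$ and $X^T\Gamma X$, centro-symmetric array | None | 1 |
| Known received energy $\lVert X\rVert^2$ | None | 1 |
| Known nonzero source energy $\lVert S\rVert^2$ | Informative | 2 |
| Real $S$ | None if and only if $\{r_n\}=\{-r_n\}$ | 2 |
| At least two coherence groups, one with several paths, $L\ge2$ | Every DOA gains almost everywhere | 3 |
| Constant modulus or strict noncircularity, unknown gains, $L\ge2$ | Every DOA gains almost everywhere | 3 |
| Known waveforms, not all proportional, unknown gains | Every DOA gains almost everywhere | 3 |
| Mutually orthogonal rows of $S$, $L\ge K$ | Every DOA gains almost everywhere | 3 |

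## VI. Conclusion

We determined all smooth priors that leave the DOA bound of a far-field array with $2\le K<N$ unchanged. Locally, they are the constraints on the invariants of a unitary group, or of an orthogonal group when the array is centro-symmetric. Rank is uninformative because it is such an invariant. Coherence groups are informative because they are not.

The results concern the CRB and make no claim about threshold behavior or finite-sample risk. It remains open whether Theorem 3 holds without (R) or without unknown path gains. The holonomy of arbitrary analytic array manifolds also remains to be classified.

## Appendix A: Proof of Proposition 1

Differentiating $X=\Pi X$ or $W=\Pi W\Pi$ gives $\dot x=\Pi_v\cdot x+\dot x_\parallel$. Here $\dot x_\parallel=\Pi\dot X$ or $\Pi\dot W\Pi$, and it is unrestricted in the unconstrained model.

In the deterministic model, $\Pi_vX=\Pi^\perp A_vS$ is orthogonal to $\dot x_\parallel$. In the stochastic model, use the splitting of $\mathbb C^N$ into $\operatorname{col}A$ and its orthogonal complement. Then $\Pi_v\cdot W$ is block off-diagonal, while $C$ and $\dot x_\parallel+\dot\sigma I$ are block diagonal. The two parts are again orthogonal in the Fisher metric. Since $K<N$, the block-diagonal part vanishes only when $\dot\sigma=0$ and $\dot x_\parallel=0$.

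In both models, the horizontal lift is therefore the unique minimizer of the information over $v$. This proves the first and last claims. The second follows because $\Theta c$ is the unique maximizer of $2c^Tv-J(v)$. ∎

## Appendix B: Proof of Lemma 1

Let $D_\delta$ be the identity with column $l$ replaced by $(e_l-e_k)/\delta$. Then $AD_\delta$ converges to the full-rank matrix $A_*$ obtained from $A$ by replacing column $l$ with $b_k$. So $\Pi\to\Pi_0$, and

$$\delta A^\dagger=\delta D_\delta(AD_\delta)^\dagger\to(e_l-e_k)e_l^TA_*^\dagger.$$

Take $y_0^H=e_l^TA_*^\dagger$. For the last two limits, apply $\Pi^\perp$ to

$$a(f_l)-a(f_k)=\delta b_k+\tfrac12\delta^2\partial_d^2a(f_k)+O(\delta^3),\qquad b_l=b_k+\delta\,\partial_d^2a(f_k)+O(\delta^2).\qquad∎$$

## Appendix C: Proof of Lemma 2

Choose $d$ so that the numbers $r_n^Td$ are distinct and, if the array is not centro-symmetric, form an asymmetric set. Only finitely many proper subspaces of directions are excluded.

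After multiplication by a power of $\det G$, each identity to be ruled out is entire in $f$. If it held on an open set, it would also hold when all $f_j\in\mathbb Rd$. We may therefore assume $m=1$, $d=1$, $\mathcal D=\mathbb R$ and $r_1<\dots<r_N$. Translating the array changes neither $\Pi$ nor the curvature.

*Part 1.* The vectors $a(f_1),a'(f_1),a''(f_1)$ are independent by the Vandermonde determinant. Since $K+1\le N$, we can choose $a(f_3),\dots,a(f_K)$ to keep the whole set independent. Lemma 1 then gives $h_{12}/\delta^2\to-\|\xi\|^2\ne0$.

*Part 2.* Suppose that $\operatorname{tr}\Omega^{12}\equiv0$. By symmetry, all $\operatorname{tr}\Omega^{jl}$ vanish. We show that the array is centro-symmetric.

Let $R=\operatorname{diag}(r_n)$ and $\partial_j=\partial/\partial f_j$. Shifting all directions by $t$ conjugates $\Pi$ by $e^{itR}$, so $\sum_l\partial_l\Pi=i[R,\Pi]$. Since $\partial_j\Pi$ is block off-diagonal,

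$$\sum_l\operatorname{tr}\Omega^{jl}=\operatorname{tr}\big(\Pi\,[\partial_j\Pi,\ i[R,\Pi]]\big)=i\,\partial_j\operatorname{tr}(R\Pi).$$

Hence $\operatorname{tr}(R\Pi)$ equals a constant $c_0$ on an open set. Apply the Cauchy–Binet formula to $\det(A^He^{tR}A)$ and differentiate at $t=0$. By analyticity, for all real $f$,

$$\sum_{|I|=K}\Big(\sum_{n\in I}r_n-c_0\Big)|\det A_{I,:}|^2=0.\tag{13}$$

Expand each determinant along its first two columns, and average (13) over $f_3,\dots,f_K$ on growing intervals. Complementary minors with different row sets are orthogonal under this average, and each has mean square $(K-2)!$. With $\delta=f_2-f_1$, we obtain

$$\sum_{n<n'}\big[1-\cos((r_{n'}-r_n)\delta)\big]\sum_{I\ni n,n'}\Big(\sum_{j\in I}r_j-c_0\Big)=0.$$

The sum over $I$ equals $\binom{N-3}{K-2}(r_n+r_{n'})$ plus a constant independent of $n,n'$. The binomial coefficient is positive because $K<N$. After translating the array, we may take the constant to be zero. Linear independence of the cosines then gives, for every lag $\ell>0$,

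$$\sum_{r_{n'}-r_n=\ell}(r_n+r_{n'})=0.\tag{14}$$

The largest lag gives $r_1=-r_N$. Suppose that some position has no mirror image in the array, and let $z$ be such a position of largest modulus. Reflecting if necessary, assume $0<z<r_N$.

Take $\ell=z+r_N$. Apart from $(-r_N,z)$, every pair with this lag has its upper member above $z$ and its lower member at most $-z$. The lower member is not $-z$, which is not a position. So both members have modulus greater than $z$, and the mirrored pair also belongs to the array.

These pairs cancel in (14), leaving $z-r_N=0$. This is a contradiction, so the array is centro-symmetric.

*Part 3.* Let $K=2$, and translate so that $\sum_nr_n=0$. Put $\kappa(\delta)=\sum_ne^{ir_n\delta}$ with $\delta=f_2-f_1$. Direct calculation gives

$$h:=h_{12}=-\kappa''-\frac{\kappa'^2\,\bar\kappa}{N^2-|\kappa|^2}.$$

In the basis $A$, the curvature is $G^{-1}(hE_{12}-\bar hE_{21})$. Its trace is $(\kappa\bar h-\bar\kappa h)/(N^2-|\kappa|^2)$ and its determinant is $|h|^2/(N^2-|\kappa|^2)$. Therefore

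$$\frac{(\lambda-\mu)^2}{\lambda\mu}=\frac{|\kappa|^2}{|\kappa|^2-N^2}\Big(z-2+\frac1z\Big),\qquad z=\frac{h/\kappa}{\bar h/\bar\kappa}.\tag{15}$$

If the ratio in Lemma 2(3) were constant on an interval, then (15) would be a finite constant there. Continue this identity meromorphically, using $\bar\kappa(\delta)=\kappa(-\delta)$ and $\bar h(\delta)=h(-\delta)$.

Set $\delta=-iT$ and $g(T)=\sum_ne^{r_nT}$. Then $h/\kappa$ becomes

$$\chi(T)=(\log g)''-\Big(\frac{g'}{g}\Big)^2\frac{N^2}{g(T)g(-T)-N^2},$$

and $z=\chi(T)/\chi(-T)$.

Let $\Delta_+=r_N-r_{N-1}$ and $\Delta_-=r_2-r_1$. Since $N\ge3$, both are smaller than $r_N-r_1$. The second term of $\chi$ is $O(e^{-(r_N-r_1)|T|})$, so

$$\chi(\pm T)\sim\Delta_\pm^2e^{-\Delta_\pm T}\qquad(T\to+\infty).$$

Thus $z$ tends to $0$, $\infty$ or $1$, while the first factor in (15) tends to $1$. The only possible finite constant is zero. Then $\lambda=\mu$ on an interval, contradicting Part 2. ∎

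## Appendix D: Proof of Lemma 3

By analyticity the sum vanishes on the whole product. Treating one factor at a time, it suffices to consider one sphere.

On almost every great circle $t=t_1\cos\theta+t_2\sin\theta$, we have $\rho^Tt=\zeta_\rho z+\bar\zeta_\rho/z$, with $z=e^{i\theta}$ and distinct $\zeta_\rho$. Each $c_\rho$ becomes a Laurent polynomial in $z$, and the identity extends to all $z\ne0$.

Let $z\to\infty$ along a ray on which the numbers $\operatorname{Re}(i\zeta_\rho z)$ are distinct. If some $c_\rho$ were nonzero on the circle, one term would dominate all the others. So all $c_\rho$ vanish on these circles, and by continuity on the sphere. ∎
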